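# The Sample Cost of Statistical Filtering along Convex Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic optimizer can be applied to a stochastic objective if a statistical filter estimates the gradient at each iterate. For three basic optimizers we determine, up to logarithmic factors, how many samples a filter needs to be $\varepsilon$-accurate at all of the first $T$ iterates. Samples may be reused freely, $\varepsilon$ is small relative to the noise, and the cost is the worst case over the dimension and the distance to a minimizer. For convex, $L$-smooth losses with gradient variance $\sigma^2$, gradient descent with step $\eta$ costs $(1+\lambda T)\sigma^2/\varepsilon^2$ samples, where $\lambda=\min\{1,(\eta L-2)_+\}$. Thus the cost is polylogarithmic in $T$ for $\eta\le 2/L$, where a new ensemble filter attains it, and nearly linear for any fixed larger step. Nesterov's method with step $1/L$ costs $T\sigma^2/\varepsilon^2$. For the subgradient method on 1-Lipschitz convex losses with a fixed subgradient rule, we prove a lower bound of order $T/\varepsilon^2$ in polynomial dimension. At $T=\varepsilon^{-2}$ this is $\varepsilon^{-4}$, which closes a gap left by Livni up to one logarithm.

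**Key words.** Stochastic Optimization, Statistical Filtering, Sample Complexity, Adaptive Data Analysis

## 1. Introduction

Many problems in statistics and control take the form

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E[f(x,W)],\tag{1.1}$$

where the distribution of $W$ is known only through samples. Patel [15] proposed to give (1.1) to a deterministic optimizer and let a statistical filter estimate the objective and gradient along its iterates. For a Kalman filter along a given convergent sequence, he showed that one tuning removes the variance and another removes the bias.

Behind this proposal lies a more basic question. When the iterates are generated from the filter's own estimates, how many samples does *any* filter need to keep $T$ gradient estimates within $\varepsilon$ of the truth? Three existing approaches bear on it.

1. A fresh batch can be drawn at every iterate. This works for every optimizer and dimension, but costs about $T\sigma^2/\varepsilon^2$ samples. Recursive estimators shrink the batches when the iterates move slowly [8], at a cost that grows with the length of the path.

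2. One sample average can be used throughout. However, in high dimension the optimizer overfits it [16]. Even stable gradient descent then needs a number of samples proportional to $T$ (Example 2.2).

3. Adaptive data analysis reuses samples while controlling overfitting. It answers $T$ bounded scalar queries with about $\sqrt T/\varepsilon^2$ samples [5], and does better for contractive analysts [20]. For gradients in the Euclidean norm, these guarantees depend on the dimension.

The known lower bounds for adaptive scalar queries grow like $\sqrt T$ [17, 12]. They use an analyst who knows more about the distribution than the estimator does, an advantage examined in [7, 14]. A fixed optimizer has no such advantage.

The closest earlier work is by Livni [11], who posed our question for Lipschitz convex problems with $T\asymp\varepsilon^{-2}$. There, fresh batches cost $\tilde O(\varepsilon^{-4})$. He proved lower bounds of $\Omega(\varepsilon^{-3})$ for an adversarial optimizer and $\tilde\Omega(\varepsilon^{-2.5})$ for gradient descent with a restricted class of estimators.

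We obtain the following costs, up to logarithmic factors, with no restriction on the filter. Throughout,

$$\lambda=\min\{1,(\eta L-2)_+\}.$$

| Optimizer | Convex losses | Samples | Theorem |
|---|---|---|---|
| Gradient descent, $\eta\le2/L$ | $L$-smooth, variance $\sigma^2$ | $\sigma^2/\varepsilon^2$ | 3.1 |
| Gradient descent, $\eta>2/L$ | $L$-smooth, variance $\sigma^2$ | $(1+\lambda T)\sigma^2/\varepsilon^2$ | 3.1, 4.6 |
| Nesterov's method, $\eta=1/L$ | $L$-smooth, variance $\sigma^2$ | $T\sigma^2/\varepsilon^2$ | 4.6 |
| Subgradient method, constant $\eta$ | 1-Lipschitz, fixed subgradient rule | $T/\varepsilon^2$ | 4.2 |

In the first row, filtering improves exponentially in $T$ on both fresh batches and sample averaging. In the last two rows, no filter improves on fresh batches by more than logarithms.

The lower bounds require accuracy at every iterate, with $\varepsilon$ below a small constant times the noise level. The smooth hard instances have exponentially large dimension and a distant minimizer. The nonsmooth instances have polynomial dimension and bounded iterates.

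## 2. Principles of Filtering with Reused Samples

The optimizers we study start from $x_0=y_0=0$ and take the steps

$$y_{t+1}=x_t-\eta\hat G_t,\qquad x_{t+1}=y_{t+1}+\beta_t(y_{t+1}-y_t),\tag{2.1}$$

where $\hat G_t$ is the filter's estimate. Gradient descent has $\beta_t=0$, and Nesterov's method has $\beta_t=t/(t+3)$.

A problem is *admissible* if every $f(\cdot,w)$ is convex with $L$-Lipschitz gradient, $\nabla F=\mathbb E[\nabla f(\cdot,W)]$, and

$$\mathbb E\|\nabla f(x,W)-\nabla F(x)\|^2\le\sigma^2\quad\text{for all }x.$$

A *filter* is any randomized map from independent samples $W_1,\dots,W_n$ to $\hat G_0,\dots,\hat G_{T-1}$. It knows $f$, the optimizer and all parameters, and its computation is unlimited. The resulting run is *$\varepsilon$-accurate* if

$$\|\hat G_t-\nabla F(x_t)\|\le\varepsilon\quad\text{for all }t<T.\tag{2.2}$$

Let $n^*$ be the least $n$ such that, for every $d$ and $f$, some filter achieves (2.2) with probability at least $2/3$ under every admissible distribution. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

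Given $r$ points, define their *median* as the one that is the center of the smallest ball containing more than half of them. The next fact goes back to [13].

**Lemma 2.1.** *If $X_1,\dots,X_r$ are independent and $\mathbb E\|X_i-x\|\le b$, then their median is within $12b$ of $x$ with probability at least $1-e^{-r/8}$.*

*Proof.* By the Markov and Hoeffding inequalities, more than half of the points are within $4b$ of $x$ with this probability. The median's ball then has radius at most $8b$ and contains one of these points. ∎

For $\varepsilon\le c\sigma$, we have the baseline bounds

$$c\,\sigma^2/\varepsilon^2\le n^*\le C\,T\log(2T)\,\sigma^2/\varepsilon^2.\tag{2.3}$$

The upper bound applies Lemma 2.1 to fresh batch means at each iterate. For the lower bound, take $f(x,w)=wx$ with $W\in\{\pm\sigma\}$ and $\mathbb EW=\pm2\varepsilon$. An accurate $\hat G_0$ then identifies the bias of a coin.

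We also record a scaling rule. Suppose $f$ has an $\eta L$-Lipschitz gradient and is run with step 1. Then

$$\eta s^2f(x/(\eta s),w)\tag{2.4}$$

has an $L$-Lipschitz gradient. Its runs with step $\eta$ are those of $f$, with iterates multiplied by $\eta s$ and with gradients and errors multiplied by $s$.

**Example 2.2.** Let $W$ be uniform on $\{1,\dots,100n\}$ and let $f((z,u),w)=\phi(z+u_w-1)+z^2/2$, where $\phi$ is the Huber function with threshold 1. This problem is admissible with $L=3$ and $\sigma^2=2$. The sample average vanishes at a point of norm at most $\sqrt n$, so $t$ gradient steps on it with $\eta=1/3$ bring its value below $3n/(2t)$. When $t$ is a large multiple of $n$, both $z$ and the sample gradient are near zero. The unsampled coordinates of $u$ have not moved, so $\partial_zF$ is near $-1$. Thus the sample average needs $n\ge cT$ even for $\varepsilon=1/2$.

## 3. An Ensemble Filter for Gradient Descent

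We first describe the filter and then bound its error. It adapts recursive regularization [1, 9], and its combination with medians [6], from the estimation of one minimizer to the estimation of a trajectory.

### 3.1. The Statistical Filter

Suppose $\lambda\le1/2$. Let $H=2^\ell$ be the largest power of two not exceeding $\min\{T,1/(2\lambda)\}$, and put $\omega_k=2^{k-\ell}$ for $0\le k\le\ell$. Divide time into windows of at most $H$ steps. Each window uses new samples.

The filter has levels $0,\dots,\ell$, each with $r$ members. Every member starts the window at the optimizer's current iterate and keeps its own batch of $m$ samples throughout the window. Let $\bar z^k_t$ be the median of the members of level $k$ at time $t$. Define

$$S^0_t(x)=S(x)=x-\eta\nabla F(x),\qquad S^{k+1}_t(x)=(1-\omega_k)S^k_t(x)+\omega_k\bar z^k_{t+1}.\tag{3.1}$$

A member of level $k$ advances by $S_t^k$, with $\nabla F$ replaced by its batch mean. The levels advance in increasing order, and the filter then reports

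$$\hat G_t=(\bar z^\ell_t-\bar z^\ell_{t+1})/\eta.\tag{3.2}$$

Consequently, the optimizer's iterates are $x_t=\bar z^\ell_t$. Each level is pulled toward the preceding one, so it forgets its own sampling error about twice as fast.

### 3.2. Accuracy of the Estimates

**Theorem 3.1.** *Let $0<\varepsilon\le\sigma$ and $0<p<1/2$. For gradient descent with any step $\eta>0$, there is a filter that satisfies (2.2) with probability at least $1-p$ on every admissible problem and uses*

$$n\le C(1+\lambda T)\frac{\sigma^2}{\varepsilon^2}\log^3(2T)\log(2T/p)$$

*samples.*

*Proof.* If $\lambda>1/2$, use fresh batches and Lemma 2.1. Otherwise use (3.1)–(3.2) with $r=\lceil8\log(T(\ell+1)/p)\rceil$, and put $s=48\eta\sigma/\sqrt m$.

First, we bound the memory of each level. For a convex, $L$-smooth loss, $\nabla f-\frac L2\mathrm{id}$ is $\frac L2$-Lipschitz. Hence $S$ and its batch versions are $(1+\lambda)$-Lipschitz. Since $\lambda\le\omega_0/2$, the maps of level $k\ge1$ have Lipschitz constant

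$$q_k\le(1+\lambda)(1-\omega_{k-1})\le1-\omega_k/4.$$

With $q_0=1+\lambda$ and $\lambda H\le 1/2$, it follows that

$$\sum_{i<H}q_k^i\le4/\omega_k\qquad(0\le k\le\ell).\tag{3.3}$$

Second, let $z^k$ be the exact trajectory $z^k_{t+1}=S^k_t(z^k_t)$ from the start of the window. Condition on all earlier windows and lower levels. Then $z^k$ is fixed and the batches of level $k$ are independent. A member $X$ of this level satisfies

$$\mathbb E\|X_{t+1}-z^k_{t+1}\|\le q_k\,\mathbb E\|X_t-z^k_t\|+\eta\sigma/\sqrt m,$$

because its sampling error is evaluated at the fixed point $z_t^k$. By (3.3), Lemma 2.1 and a union bound, with probability at least $1-p$,

$$\|\bar z^k_t-z^k_t\|\le s/\omega_k\quad\text{for all }k,t.\tag{3.4}$$

Third, we compare levels on this event. By (3.1),

$$z^{k+1}_{t+1}-z^k_{t+1}=S^{k+1}_t(z^{k+1}_t)-S^{k+1}_t(z^k_t)+\omega_k(\bar z^k_{t+1}-z^k_{t+1}).$$

Thus (3.3) and (3.4) give $\|z^{k+1}_t-z^k_t\|\le4s/\omega_{k+1}$. Summing over levels and using (3.4) again,

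$$\|z^\ell_t-\bar z^k_t\|\le5s/\omega_k.\tag{3.5}$$

Finally, expanding (3.1) gives a convex combination

$$z^\ell_{t+1}=b\,S(z^\ell_t)+\sum_{k<\ell}b_k\bar z^k_{t+1},\qquad b_k\le\omega_k,\qquad b\ge\prod_{i\ge1}(1-2^{-i})>\tfrac14.$$

Subtracting $z^\ell_{t+1}$ from both sides and applying (3.5) gives $\|z^\ell_{t+1}-S(z^\ell_t)\|\le20\ell s$. By (3.4) at level $\ell$,

$$\eta\|\hat G_t-\nabla F(x_t)\|=\|\bar z^\ell_{t+1}-S(\bar z^\ell_t)\|\le(20\ell+3)s.$$

So $m=\lceil C(\ell+1)^2\sigma^2/\varepsilon^2\rceil$ suffices. There are at most $3+4\lambda T$ windows, and each uses $(\ell+1)rm$ samples. ∎

## 4. Limits of Statistical Filtering

We now show that unstable optimizers use up samples at a steady rate. We first construct a sequential estimation problem in which accurate answers prevent the reuse of samples. We then embed it in the subgradient method, and finally in the two smooth methods.

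### 4.1. The Hidden Model

The hidden state is a tree with an unknown mean at each internal node. Choosing a child amounts to estimating that mean. A sample reveals the data below the child only if it is not unusually correlated with the estimate.

Detecting samples by correlation is the fingerprinting method [10, 17], and Beta priors were used for this purpose in [18]. That one accurate high-dimensional answer exposes about $\varepsilon^{-2}$ samples is shown, for convex learning, in [3]. The tree makes these losses add up even when the estimator knows the whole model.

Fix an integer $K\ge1$ and $0<\xi\le10^{-6}$. Set

$$\rho=2\cdot10^5\xi,\qquad\alpha=\frac{\rho^{-2}-1}2,\qquad\delta=\frac1{4000\lceil K/\rho^2\rceil},\qquad D=\left\lceil\frac{144K^3}{\delta^2\xi^2}\right\rceil.$$

Then $\nu:=\sqrt{K/(D\delta^2)}\le\xi/(12K)$.

Let $Q=\{\pm D^{-1/2}\}^D$ and $\mathcal T=\delta\mathbb Z\cap[-1,1]$. A *node* of depth $k\le K$ is a sequence $v=((a_j,\tau_j))_{0\le j<k}$ in $Q\times\mathcal T$. We write $v_j$ for its prefix of length $j$ and $(v,a,\tau)$ for a child. Nodes of depth $K$ are *leaves*.

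Each internal node has a mean $\theta_v\in\mathbb R^D$. Under the prior, all coordinates of all these means are independent with the law of $D^{-1/2}(2\,\mathrm{Beta}(\alpha,\alpha)-1)$. Given $\theta$, draw $Z_v\in Q$ with mean $\theta_v$, independently across nodes and coordinates. Note that $\operatorname{Var}\langle a,Z_v\rangle\le1/D$ for $a\in Q$.

For $v$ of depth $k$, let

$$\Delta_v=\max_{j<k}|\langle a_j,Z_{v_j}\rangle-\tau_j|,$$

with $\Delta_v=0$ at the root. Call $v$ *visible* if $\Delta_v\le4\delta$. One sample $W$ is the list of the $Z_v$ at the visible internal nodes. It takes finitely many values, and we denote its law by $P_\theta$.

A node is *calibrated* if $|\langle a_j,\theta_{v_j}\rangle-\tau_j|\le2\delta$ for all $j$. Define the regret

$$\operatorname{reg}(a,\vartheta)=\max_{b\in Q}\langle b-a,\vartheta\rangle.$$

A leaf is *correct* if it is calibrated and $\sum_{j<K}\operatorname{reg}(a_j,\theta_{v_j})\le100K\xi$.

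**Lemma 4.1.** *If $n\le10^{-9}K/\rho^2$, then any estimator based on $n$ samples returns a correct leaf with probability at most $1/10$, averaged over the prior.*

*Proof.* The values listed in a sample determine which nodes are visible. Its likelihood is therefore the product of the likelihoods of those values, and the posterior is again a product of Beta laws. Let $I_v$ be the set of samples in which $v$ is visible. The posterior mean of $\theta_v$ is $\mu_v=\sum_{i\in I_v}Z^i_v/(|I_v|+2\alpha)$, so

$$\sum_{i\in I_v}(Z^i_v-\mu_v)=2\alpha\mu_v.\tag{4.1}$$

We use three events.

(a) *The returned leaf satisfies $|\langle a_j,\theta_{v_j}-\mu_{v_j}\rangle|\le\delta$ for all $j$.* Given the samples and the estimator's randomness, the leaf is fixed. Each of these variables then has mean zero and variance at most $1/D$, so (a) fails with probability at most $\nu^2$.

(b) *For every leaf, and every set $\mathcal S$ of pairs $(i,j)$ containing each $i$ at most once,*

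$$\sum_{(i,j)\in\mathcal S}\langle a_j,Z^i_{v_j}-\theta_{v_j}\rangle\le2\sqrt{nK}.$$

Here the $Z^i_v$ include the unobserved values. Given $\theta$, each fixed sum has at most $nD$ independent centered terms with range $2/D$. By Hoeffding's inequality, it exceeds the bound with probability at most $e^{-2KD}$. There are at most $(2^D|\mathcal T|)^K(K+1)^n\le e^{KD}$ choices, so (b) fails with probability at most $e^{-KD}$.

(c) *Every leaf satisfies $\sum_j\max_{b\in Q}\langle b,\theta_{v_j}\rangle\ge K\rho/1000$.* The prior density of a coordinate of $\sqrt D\theta_v$ is at most $\Gamma(\alpha+\frac12)/(\sqrt\pi\,\Gamma(\alpha))\le1/\rho$. Along a fixed leaf, the probability that more than half of these $KD$ coordinates are smaller than $\rho/500$ in absolute value is at most $2^{KD}250^{-KD/2}\le e^{-2KD}$. Thus (c) fails with probability at most $e^{-KD}$.

Together these events hold with probability above $9/10$. Suppose that they hold and that the returned leaf is correct. Since $100\xi=\rho/2000$ and $\delta\le\rho/4000$, equation (4.1), (a) and (c) give

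$$\Sigma:=\sum_{j<K}\sum_{i\in I_{v_j}}\langle a_j,Z^i_{v_j}-\mu_{v_j}\rangle\ge2\alpha K\Big(\frac\rho{2000}-\delta\Big)\ge\frac K{8000\rho}.$$

Call a pair in this sum *terminal* if $|\langle a_j,Z^i_{v_j}\rangle-\tau_j|>4\delta$. Each sample has at most one terminal pair, since all later nodes on the path are invisible in it. By calibration and (a), every other pair contributes at most $7\delta$. Applying (a) and (b) to the terminal pairs,

$$\Sigma\le2\sqrt{nK}+7nK\delta\le3\sqrt{nK}.$$

Hence $n\ge K/(24000\rho)^2$, which contradicts the hypothesis. ∎

### 4.2. The Subgradient Method

For nonsmooth losses we fix a rule $g(x,w)\in\partial f(x,w)$. In (2.2), $\nabla F(x)$ is replaced by the subgradient $\mathbb E[g(x,W)]$. Making gradient descent act as an adaptive analyst is the approach of [11]. Our construction spends only four steps on each level of the tree.

**Theorem 4.2.** *Let $\eta>0$, $T\ge1$ and $\varepsilon\le c$. There are convex, 1-Lipschitz losses in dimension at most $(T/\varepsilon)^C$, and a subgradient rule, with the following property. Any filter for $x_{t+1}=x_t-\eta\hat G_t$ that is $\varepsilon$-accurate with probability at least $2/3$ under every distribution of $W$ needs $n\ge cT/\varepsilon^2$.*

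*Proof.* For $T<4$, use the coin example behind (2.3). Otherwise let $K=\lfloor T/4\rfloor$. By (2.4) and a translation, we may use step 1, 20-Lipschitz losses, accuracy $\xi=20\varepsilon$ and any starting point.

Assign unit vectors $c_v$ and $c_{v,a}$ to all nodes $v$ and pairs $(v,a)$, with distinct vectors having inner product at most $\xi$ in absolute value. Random sign vectors in dimension $O(KD/\xi^2)$ provide such a family. For blocks of variables $u=(u^0,\dots,u^{4K})$ and $t<4K$, define

$$h_t(u,w)=\max_s\{\langle\mathrm{In}_s,u^t\rangle-\langle\mathrm{Out}_s(w),u^{t+1}\rangle\}$$

by the table below, and let $h_t=0$ for $t\ge4K$. In the table, $v$ has depth $k$, $\mathbf 1_v$ indicates that $v$ is visible, and $\tau(w)$ is a nearest point of $\mathcal T$ to $\langle a,Z_v\rangle$.

| $t$ | index $s$ | $\mathrm{In}_s$ | $\mathrm{Out}_s(w)$ |
|---|---|---|---|
| $4k$ | $v$ | $c_v$ | $(c_v,\mathbf 1_vZ_v)$ |
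| $4k+1$ | $(v,a)$ | $(c_v,a)$ | $c_{v,a}$ |
| $4k+2$ | $(v,a)$ | $c_{v,a}$ | $\mathbf 1_v\,c_{(v,a,\tau(w))}$ |
| $4k+3$ | $v'$ of depth $k+1$ | $c_{v'}$ | $c_{v'}$ |

Add a clock $z\in\mathbb R^{T+1}$ with basis $e_0,\dots,e_T$. For $x=(z,u)$, set

$$f(x,w)=\phi(\|x\|)+\max_{t<T}\{\langle4e_t-8e_{t+1},z\rangle+h_t(u,w)\},$$

where $\phi(r)=r^2/4$ for $r\le15$ and $\phi$ continues along its tangent afterward. This loss is convex and 20-Lipschitz. The subgradient rule takes the first maximizing affine piece in a fixed order. Start at $(8e_0,0)$.

First, on an accurate run the iterate at time $t$ satisfies

$$\|z-8e_t\|\le2\xi,\qquad\|u\|\le5,\qquad\|u^j\|\le2\xi\quad(j>t).\tag{4.2}$$

Indeed, under (4.2) the clock term is at least $32-18\xi$ for index $t$ and at most $18\xi$ for every other index, while all $|h_j|\le10$. Hence index $t$ is active for every $w$. The step halves $x$, subtracts the mean active slope and adds an error of norm at most $\xi$. The slopes of $h_t$ have norm at most 2, so (4.2) persists. Moreover, the new block $u^{t+1}$ is within $2\xi$ of the mean selected output.

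Second, we follow one round. Suppose that step $4k$ selects the same calibrated node $v$ for all $w$, as it does at the root. By Chebyshev's inequality, for each $a$,

$$P_\theta\big(v\text{ is visible and }|\langle a,Z_v-\theta_v\rangle|<\delta/2\big)\ge1-4\nu^2\ge1-\xi.\tag{4.3}$$

At step $4k+1$, the piece $(\tilde v,a)$ has value within $7\xi$ of $\mathbf 1\{\tilde v=v\}+\langle a,\theta_v\rangle$. The selected piece does not depend on $w$, has $\tilde v=v$, and satisfies $\operatorname{reg}(a,\theta_v)\le14\xi$.

At step $4k+2$, the input is within $2\xi$ of $c_{v,a}$, so every $w$ selects $(v,a)$. The mean output is $\sum_{v'}p_{v'}c_{v'}$, with nonnegative weights of sum at most 1. By (4.3), at least $1-\xi$ of the weight is on the children $(v,a,\tau)$ with $|\tau-\langle a,\theta_v\rangle|<\delta$. There are at most two such children.

At step $4k+3$, the piece $v'$ has value within $7\xi$ of $p_{v'}$. One of those two calibrated children is therefore selected, independently of $w$. The next block is within $2\xi$ of its code, so the next round begins at that child.

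The choices at steps $4k+1$ and $4k+3$ can be computed from the filter's outputs. Thus an accurate run yields a correct leaf, and Lemma 4.1 gives $n\ge cK/\xi^2$. ∎

After rescaling, (4.2) keeps accurate runs within distance $\eta$ of the start. For $\eta\le1$, the theorem therefore also holds with projection onto the unit ball. At $\eta=\varepsilon$ and $T=\lceil\varepsilon^{-2}\rceil$ it gives $n\ge c\varepsilon^{-4}$. By comparison, stochastic gradient descent minimizes $F$ over that ball to accuracy $\varepsilon$ with $O(\varep^{-2})$ samples.

### 4.3. Smooth Losses

A smooth loss cannot force a discrete choice, since the filter can steer the iterate between two alternatives. We therefore keep a distribution over nodes, represented by its square root. We first express the hidden model as a chain of Lipschitz maps. We then convert the maps into losses and use the optimizer's instability to pass each output to the next map.

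#### 4.3.1. A Chain of Lipschitz Maps

**Lemma 4.3.** *There are Euclidean spaces $E_0=\{0\},E_1,\dots,E_{2K}$, maps $A_j(\cdot,w):E_j\to E_{j+1}$, and a number $1\le M\le(K/\xi)^C$ such that:*

*(i) each map is $M$-Lipschitz and bounded in norm by $M$;*

*(ii) $A_j(u,W)$ has variance at most 1 for all $j$, $u$ and $\theta$;*

*(iii) $n\ge cK/\xi^2$ samples are needed to return, with probability at least $2/3$ under every $P_\theta$, points satisfying*

$$\|u_{j+1}-\mathbb E[A_j(u_j,W)]\|\le\xi\qquad(0\le j<2K).\tag{4.4}$$

*The expectation in (4.4) is over a fresh sample.*

*Proof.* First, we define continuous versions of rounding. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, let

$$\Phi_a(\vartheta)=\prod_{l=1}^D\sin\Big(\frac\pi4\big[1+\operatorname{sgn}(a_l)\operatorname{clip}(\sqrt D\vartheta_l/\xi)\big]\Big),$$

$$\Omega_\tau(s)=\cos\Big(\frac{\pi(s-\tau)}{2\delta}\Big)\mathbf 1\{|s-\tau|\le\delta\}.$$

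Both $\Phi(\vartheta)\in\mathbb R^Q$ and $\Omega(s)\in\mathbb R^{\mathcal T}$, for $|s|\le1$, are nonnegative unit vectors. If $\Phi_a(\vartheta)>0$, then $a$ has the sign of $\vartheta$ wherever $|\vartheta_l|\ge\xi/\sqrt D$. Hence

$$\Phi_a(\vartheta)>0\quad\Longrightarrow\quad\operatorname{reg}(a,\vartheta)\le2\xi.\tag{4.5}$$

Put $\varphi(s,y)=s\Phi(y/s)$ for $s>0$, and $\varphi(0,y)=0$. Differentiating the product shows that $\varphi$ is $(D/\xi)$-Lipschitz in $y$. It is $(1+D)$-Lipschitz in $s$, because a factor varies only while its clipped argument lies in $[-1,1]$.

Second, we define the maps. Let $g_v=\min\{1,(2-\Delta_v/(2\delta))_+\}$, which vanishes at invisible nodes. Let $V_k$ be the nodes of depth $k$, and set

$$E_{2k}=\mathbb R^{V_k}\quad(k\ge1),\qquad E_{2k+1}=\mathbb R^{V_k}\times(\mathbb R^D)^{V_k}.$$

Let $B=4K$, and let $\Pi$ be the projection onto the nonnegative part of the unit ball. With $\psi=\Pi(u/B)$, except that $\psi=1$ in $A_0$, define

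$$A_{2k}(u,w)=\big(B\psi,\ (\psi_vg_vZ_v)_v\big),$$

$$A_{2k+1}((u,y),w)=B\big(\varphi_a(\psi_v,y_v)\,g_v\,\Omega_\tau(\langle a,Z_v\rangle)\big)_{(v,a,\tau)}.$$

These maps depend only on the visible data, and (i) holds with $M=3BD/\xi$.

Let $\bar g_v$ and $\bar A_j$ be the same expressions with every $Z$ replaced by $\theta$. Then $\bar g_v=1$ at calibrated nodes. Since $\operatorname{Var}\langle a,Z_v\rangle\le1/D$ and $\Omega$ is $\pi/(2\delta)$-Lipschitz,

$$\mathbb E|g_v-\bar g_v|^2\le\nu^2,\qquad\mathbb E\|g_v\Omega(\langle a,Z_v\rangle)-\bar g_v\Omega(\langle a,\theta_v\rangle)\|^2\le9\nu^2.$$

Thus the odd maps have variance at most $9B^2\nu^2\le\xi^2$. The random part of each even map has norm at most 1, which proves (ii). The same estimates give $\|\mathbb EA_j-\bar A_j\|\le\xi$ everywhere.

Third, suppose that (4.4) holds. Put $\psi^0=1$ and $\psi^k=\Pi(u_{2k}/B)$ for $k\ge1$. Writing $u_{2k+1}=(u',y^k)$, put $\tilde\psi^k=\Pi(u'/B)$. Define $\hat\theta_v=y^k_v/\tilde\psi^k_v$, or zero if the denominator vanishes. The linear map

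$$U_k\psi=\big(\psi_v\Phi_a(\hat\theta_v)\,\bar g_v\,\Omega_\tau(\langle a,\theta_v\rangle)\big)_{(v,a,\tau)}$$

has norm at most 1 and preserves nonnegativity. By (4.4),

$$\|\tilde\psi^k-\psi^k\|\le\frac{2\xi}B,\qquad\|\psi^{k+1}-U_k\tilde\psi^k\|\le\frac{2\xi}B,\qquad\|y^k-(\tilde\psi^k_v\bar g_v\theta_v)_v\|\le3\xi.\tag{4.6}$$

Consider a random walk down the tree. At $v$, it selects $a$ with probability $\Phi_a(\hat\theta_v)^2$ and then $\tau$ with probability $\Omega_\tau(\langle a,\theta_v\rangle)^2$. It visits only calibrated nodes. If $q^k$ is the square root of its law at depth $k$, then $q^{k+1}=U_kq^k$. By (4.6), all $\psi^k$ and $\tilde\psi^k$ are within $4K\xi/B=\xi$ of $q^k$.

Let $r_v=\min\{1,\|\hat\theta_v-\theta_v\|\}$ at calibrated nodes and $r_v=0$ elsewhere. By Cauchy–Schwarz and (4.6),

$$\sum_v(q^k_v)^2r_v\le\|(q^k_vr_v)_v\|\le\xi+\|(\tilde\psi^k_vr_v)_v\|\le4\xi.$$

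Regret is 2-Lipschitz in its second argument, and $\operatorname{reg}(a,\theta_v)\le2$. By (4.5), a step from $v$ has regret at most $2r_v+2\xi$. The expected total regret is therefore at most $10K\xi$, and the walk ends at a correct leaf with probability at least $9/10$.

Finally, the estimator can return the leaf $v$ with probability $(\psi^K_v)^2$, assigning any remaining probability arbitrarily. Given (4.4), this leaf is correct with probability at least $(\sqrt{0.9}-\xi)^2>1/2$. The overall success probability is at least $1/3$, so Lemma 4.1 proves (iii). ∎

#### 4.3.2. From Maps to Convex Losses

Set $\xi'=\xi/40$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$.

We use Wells's extension theorem [19]. Values $\phi(a)$ and gradients $\gamma(a)$ prescribed on a closed subset of a Hilbert space extend to a function with $\kappa$-Lipschitz gradient if, for all $a,b$ in the subset,

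$$\phi(a)\le\phi(b)+\tfrac12\langle\gamma(a)+\gamma(b),a-b\rangle+\tfrac\kappa4\|a-b\|^2-\tfrac1{4\kappa}\|\gamma(a)-\gamma(b)\|^2.$$

The device of representing a Lipschitz map as a normal derivative is from [4].

**Lemma 4.4.** *There are absolute constants $C_0$ and $C_1\ge8$ with the following property. Let $0<\lambda\le1$, $R=C_1M/\lambda$ and $|\Gamma|\ge MR/\xi'$. For each $j$ there are bounded functions $\Psi_{j,\Gamma}(\cdot,\cdot,w)$ on $E_j\times E_{j+1}$ whose gradients are $(\lambda/2)$-Lipschitz, have variance at most $C_0^2$ under every $P_\theta$, and satisfy*

$$\|\nabla\Psi_{j,\Gamma}(u,y,w)-(0,A_j(u/\Gamma,w))\|\le\xi'\qquad\text{when }\|y\|\le R.\tag{4.7}$$

*Proof.* The map $A(u)=A_j(u/\Gamma,w)$ is $(\xi'/R)$-Lipschitz. At each point $(u,0)$, prescribe the value zero and the gradient $(0,A(u))$. Wells's condition holds with $\kappa=\xi'/R$. Let $\Psi^0$ be the extension, and put $\Psi_{j,\Gamma}=\chi\Psi^0$, where $\chi=\zeta(\|y\|/R)$. This gives (4.7).

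For $\|y\|\le2R$,

$$|\Psi^0-\langle A,y\rangle|\le2\xi'R,\qquad\|\nabla\Psi^0-(0,A)\|\le2\xi'.$$

Thus $\Psi_{j,\Gamma}$ is bounded. By the product rule, its gradient is $(CM/R)$-Lipschitz, and $CM/R\le\lambda/2$ for large $C_1$. This gradient is within $C\xi'$ of $\chi\,(0,A)+\langle A,y\rangle\nabla\chi$, a deterministic linear function of $A$ with operator norm at most $C$. Lemma 4.3(ii) gives the variance bound. ∎

It is convenient to let the loss change with time. Call a run *$\xi'$-accurate for $(h_t)$* if $\|\hat G_t-\mathbb E\nabla h_t(x_t,W)\|\le\xi'$ for all $t<T$. One extra coordinate removes the time dependence.

**Lemma 4.5.** *Consider (2.1) with $\eta=1$ and $\beta_t\ge0$. For $t<T$, let $h_t(\cdot,w)$ be convex and $L$-smooth, with gradient variance at most $C_0^2$ under every $P_\theta$. Suppose that $h_t(\cdot,w)-h_t(\cdot,w')$ is bounded for all $w,w'$. Then there are convex, $L$-smooth losses $f((z,x),w)$, with gradient variance at most $(C_0+1)^2$, such that the $x$-part of every $(\xi'/2)$-accurate run for $f$ is $\xi'$-accurate for $(h_t)$.*

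*Proof.* Let $p_t(b)$ be the exact iterates of (2.1) on $bz^2/2-z$. Then $p_0=0$, and $p_t$ is a polynomial in $b$ of degree exactly $t-1$ for $t\ge1$. Choose $b\in(0,L)$ so that $p_0,\dots,p_{T-1}$ take distinct values.

Consider runs, possibly stopped early, that are $\xi'$-accurate for $bz^2/2-Vz$ in $z$ and for $(h_t)$ in $x$. The deviation $z_t-Vp_t$ is linear in the errors and does not depend on $V$. Since there are finitely many $t$ and $w$, some $R'\ge1$, independent of $V$ and $\theta$, bounds $\|(z_t-Vp_t,x_t)\|$ on all these runs.

Put $r_t=\|(z-Vp_t,x)\|$ and $\chi_t=\zeta(1+\Lambda^{-1}\log(r_t/R'))$, with $\chi_t=1$ at $r_t=0$. Define

$$f=\frac b2(z^2+\|x\|^2)-Vz+(1-\kappa)\sum_{t<T}\chi_t\Big(h_t(x,w)-\frac b2\|x\|^2\Big).$$

We choose the parameters in order. First take $\kappa\in(0,1)$ so small that $\kappa\|\nabla h_t(x,w)-bx\|\le\xi'/2$ for $\|x\|\le R'$. Next take $\Lambda$ large. Finally take $V$ so large that the $\chi_t$ have disjoint supports.

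Apart from terms that differentiate $\chi_t$, the Hessian of $f$ has its eigenvalues in $[\kappa b,\,L-\kappa(L-b)]$ almost everywhere. Where $\chi_t$ varies, its first and second derivatives are $O(1/(\Lambda r_t))$ and $O(1/(\Lambda r_t^2))$. The function it multiplies is $O(r_t^2)$ and has gradient $O(r_t)$. The omitted terms are therefore $O(1/\Lambda)$, uniformly in $V$. For large $\Lambda$, $f$ is convex and $L$-smooth.

The additional gradient noise is a multiple of $(h_t-\mathbb Eh_t)\nabla\chi_t$, which is also $O(1/\Lambda)$. This gives the variance bound.

On $\{r_t\le R'\}$, $\nabla f$ is within $\xi'/2$ of $(bz-V,\nabla h_t)$. By induction and the choice of $R'$, a $(\xi'/2)$-accurate run lies in this set at time $t$. The conclusion follows. ∎

#### 4.3.3. Gradient Descent and Nesterov's Method

Lemma 4.4 needs its input magnified by $\Gamma$. Gradient descent provides this magnification when $\eta L>2$. Nesterov's method provides it at step $1/L$ when the curvature switches, an instability found by Attia and Koren [2].

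**Theorem 4.6.** *Let $T\ge1$ and $\varepsilon\le c\sigma$.*

*(i) For gradient descent with any step $\eta>0$,*

$$n^*\ge c\,\frac{\sigma^2}{\varepsilon^2}\Big(1+\frac{\lambda T}{\log(T\sigma/\varepsilon)}\Big).$$

*(ii) For Nesterov's method with $\eta=1/L$,*

$$n^*\ge c\,\frac{\sigma^2}{\varepsilon^2}\cdot\frac T{\log(T\sigma/\varepsilon)}.$$

*Proof.* Apply (2.4) with $s=\sigma/(C_0+1)$, and set $\xi=80\varepsilon/s$. We may then take the step to be 1, with available smoothness at least $2+\lambda$ in (i) when $\lambda>0$, and equal to 1 in (ii). In (ii), set $\lambda=1$ when applying Lemma 4.4.

We construct losses $h_t$ on $x=(x^1,\dots,x^{2K})\in E_1\times\dots\times E_{2K}$ whose $\xi'$-accurate runs yield (4.4). We write $x^0=0$. Each map will take $J=\Theta(\lambda^{-1}\log(T/\xi))$ steps, and we take $K=\lfloor(T-9)/(2J)\rfloor$. Lemmas 4.3 and 4.5 then give $n^*\ge cK/\xi^2$. If $\lambda<1/T$ or $K<1$, the theorem already follows from (2.3).

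Giving block $j$ the *gain* $\gamma$ at time $t$ means including $\frac{1-\gamma}2\|x^j\|^2$ in $h_t$. Unspecified gains are zero.

*Gradient descent.* Let

$$\gamma=-(1+\lambda/2),\qquad m=\lceil1/\lambda\rceil,\qquad N=\sum_{i<m}|\gamma|^{-i},\qquad\Gamma_i=N\gamma^{i-1}.$$

Then $N\ge\max\{1,1/(2\lambda)\}$ and $\sum_{i\ge0}|\gamma|^{-i}\le3/\lambda\le6N$. Since $M\le(T/\xi)^C$ and $\lambda\ge1/T$, we can choose $J\ge m$ of the stated order with $|\gamma|^{J-1}\ge MR/\xi'$.

Give block $j+1$ the gain $\gamma$ from time $jJ$ onward. At time $jJ+i$, for $0\le i<m$, also include the term

$$-(-1)^i\,\Psi_{j,\Gamma_{J+i}}(x^j,x^{j+1},w).$$

Each $h_t$ has curvature in $[1/2,\,2+\lambda]$ and satisfies the hypotheses of Lemma 4.5.

Fix an accurate run and write $b_i=x^{j+1}_{jJ+i}$. The earlier zero gain gives $\|b_0\|\le\xi'$. By (4.7),

$$b_{i+1}=\gamma b_i+\mathbf 1\{i<m\}(-1)^i\mu_i+e_i,\qquad\|e_i\|\le2\xi',$$

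where $\mu_i=\mathbb E[A_j(x^j_{jJ+i}/\Gamma_{J+i},W)]$. The error includes the effect on this block when it later serves as an input. The use of (4.7) is justified by induction on time, because for $i<m$,

$$\|b_i\|\le e^{1/2}\big(\xi'+i(M+2\xi')\big)\le8M/\lambda\le R.$$

For $i\ge m$, solving the recursion gives

$$\frac{b_i}{\Gamma_i}=\frac1N\Big(\gamma b_0+\sum_{l<m}|\gamma|^{-l}\mu_l+\sum_{l<i}\gamma^{-l}e_l\Big).\tag{4.8}$$

Define $u_{j+1}=b_J/\Gamma_J$. By (4.8), it is within $14\xi'$ of a convex combination of the $\mu_l$. Also, for $i\ge J$,

$$\|b_i/\Gamma_i-u_{j+1}\|\le12\xi'|\gamma|^{-J}\le\xi'/M.$$

Apply this last estimate to block $j$. It shows that every $\mu_l$ is within $\xi'$ of $\mathbb E[A_j(u_j,W)]$. Thus (4.4) holds with error $15\xi'\le\xi$.

*Nesterov's method.* Write $J=3r+2$ and $t_j=9+jJ$. At time $t_j$, give blocks $j$ and $j+1$ the gain $1/2$ and include $-\Psi_{j,\Gamma^{(j)}}(x^j,x^{j+1},w)$. The numbers $\Gamma^{(j)}$ are specified below. Next give block $j+1$ the gains $(0,1,1)$, repeated $r$ times, followed by one zero gain. All curvatures lie in $[0,1]$.

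Follow block $j+1$, omitting its superscript. The earlier zero gains give $\|x_{t_j}\|\le3\xi'$. By (4.7), $y_{t_j+1}$ is within $4\xi'$ of

$$\mu=\mathbb E[A_j(x^j_{t_j}/\Gamma^{(j)},W)].$$

A cycle $(0,1,1)$ beginning at time $t$ gives, successively,

$$\|y_{t+1}\|\le\xi',\qquad\|y_{t+2}+\beta_ty_t\|\le3\xi',\qquad\|y_{t+3}+\beta_t(1+\beta_{t+1})y_t\|\le8\xi'.$$

For $t\ge9$, the multiplier $-\beta_t(1+\beta_{t+1})$ has absolute value at least $21/16$. The final zero gain gives $\|x_{t+1}+\beta_ty_t\|\le2\xi'$.

Let $\Gamma^{(j+1)}$ be the product of the $r$ cycle multipliers and this final $-\beta_t$. Its absolute value is at least $\frac34(21/16)^r$, which exceeds $MR/\xi'$ for some $r=\Theta(\log(T/\xi))$. Take $\Gamma^{(0)}=MR/\xi'$. Then $u_{j+1}=x^{j+1}_{t_{j+1}}/\Gamma^{(j+1)}$ satisfies

$$\|u_{j+1}-\mu\|\le4\xi'+8\xi'\sum_{i\ge1}(16/21)^i+3\xi'<40\xi'=\xi.$$

This is (4.4). In both constructions, the $u_j$ can be computed from the filter's outputs, which completes the proof. ∎

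A line search, as used in the experiments of [15], does not avoid the lower bound.

**Corollary 4.7.** *Theorem 4.6(i) also holds for Armijo backtracking that begins every search at step $\eta$, with any sufficient-decrease constant in $(0,1)$, if the filter must also report objective values to within a fixed finite tolerance.*

*Proof.* Add an independent coordinate with a deterministic linear loss of slope $-U$. On accurate fixed-step runs, the original coordinates stay in a bounded set that does not depend on $U$. The trial step therefore decreases the estimated objective by $\eta U^2+O(U)$, while $\|\hat G_t\|^2=U^2+O(U)$. For large $U$, the first trial is always accepted, and the run is fixed-step gradient descent. ∎

## 5. Conclusions

For the convex methods studied here, the optimizer's stability decides whether a filter can reuse its samples. Gradient descent with $\eta\le2/L$ can be tracked for $T$ steps, in any dimension, with only polylogarithmically more samples than one gradient requires. For a fixed larger step, for Nesterov's method, and for the subgradient method, fresh batches are optimal up to logarithms in the worst case. These lower bounds concern gradient accuracy, so they do not constrain methods that optimize successfully with inaccurate gradients.

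Several questions remain. The logarithmic factors are undetermined. We have not shown that the smooth lower bounds hold in polynomial dimension or under a prescribed bound on the distance to a minimizer. Finally, the ensemble filter evaluates all of its current samples at every step, so its saving is in samples rather than gradient evaluations.
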